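# Exact Bayesian Network Structure Learning Beyond Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Bayesian network structure learning asks for a directed acyclic graph that maximizes a sum of local scores. The candidate arcs form the directed super-structure. Ordyniak and Szeider showed that the problem is solvable in polynomial time if the super-structure has bounded treewidth or is acyclic, and that it is NP-hard already at distance one node from acyclicity.

*Results:* We show that the treewidth need only be bounded outside a collection of acyclic pieces, each of which embeds in a fixed surface together with its attachments. The pieces may have arbitrary size, degree and treewidth, and the algorithm finds them by itself. This contains both of the earlier classes, as well as strongly connected super-structures of unbounded treewidth. In particular, learning takes polynomial time on super-structures of bounded genus that become acyclic after deleting a bounded number of nodes. Two NP-hardness results show that small relaxations of either condition on the pieces destroy tractability.

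## 1. Introduction

In Bayesian Network Structure Learning (BNSL) one looks for a network that best fits given data. Finding an optimal network (Exact BNSL) is NP-hard (Chickering, 1996), so one asks which restrictions on the candidate arcs make it tractable. The main theorem of Ordyniak and Szeider (2013, Theorem 1) gives a polynomial-time algorithm when the super-structure has bounded treewidth. It suffices to bound the treewidth of each strong component (Friedman, Nachman, & Pe'er, 1999). As far as we know, all other restrictions on the super-structure that have been shown to give tractability imply such a bound.

This leaves two questions. Can the directions of the arcs be exploited *inside* a strong component? And can bounded treewidth and acyclicity be combined there? The obvious attempt fails, since one node added to an acyclic super-structure causes NP-hardness (Ordyniak & Szeider, 2013, Theorem 8). We show that both questions have a positive answer when the acyclic parts can be drawn on a fixed surface.

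### 1.1 Results

#### 1.1.1 Tractability

A *$g$-piece* is a connected acyclic part of the directed super-structure that, together with the edges attaching it to the rest, has Euler genus at most $g$. We define a width measure $\mathrm{tw}_g$ by allowing a tree decomposition to omit $g$-pieces, provided that the neighbors of each omitted piece lie in one bag. This measure never exceeds the treewidth, and it is $0$ on acyclic digraphs.

(1) For all constants $w$ and $g$, Exact BNSL is solvable in polynomial time if the directed super-structure satisfies $\mathrm{tw}_g\le w$.

(2) In particular, it is solvable in polynomial time if every strong component has bounded genus and a feedback node set of bounded size.

No assumption is made on the scores, on the sizes of the parent sets, or on the degrees. Already for $w=g=0$ the class in (1) contains strongly connected digraphs of arbitrarily large treewidth.

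The order of our polynomial is $2^{O(w+1)}(g+1)$. Some dependence on $w$ is necessary unless FPT = W[1], since the problem is W[1]-hard for treewidth (Ordyniak & Szeider, 2013, Theorem 3). We do not know whether it has to be exponential.

#### 1.1.2 Hardness

(3) Exact BNSL is NP-hard if deleting one node leaves an acyclic planar digraph. So the genus condition has to include the attachments of a piece.

(4) Exact BNSL is NP-hard on planar super-structures in which deleting one node leaves strong components of at most three nodes. So acyclicity of the pieces cannot be weakened to having small strong components.

| Restriction on the directed super-structure | Complexity | Result |
|---|---|---|
| bounded treewidth, or acyclic | polynomial | Ordyniak & Szeider |
| one feedback node | NP-hard | Ordyniak & Szeider |
| bounded $\mathrm{tw}_g$, for fixed $g$ | polynomial | Theorem 1 |
| bounded genus, bounded feedback node set | polynomial | Corollary 1 |
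| one node away from acyclic and planar | NP-hard | Theorem 3 |
| planar, one node away from strong components of size $\le3$ | NP-hard | Theorem 4 |

### 1.2 Related Work

#### 1.2.1 Algorithms for Exact BNSL

Ganian and Korchemna (2021) proved fixed-parameter tractability for the local feedback edge number of the super-structure, which Brand et al. (2022) developed into edge-cut width. They also proved fixed-parameter tractability for treewidth when the scores are additive. These results give faster algorithms within bounded treewidth, whereas we enlarge the tractable class.

Our outer dynamic program fixes parent sets on a separator, as Ordyniak and Szeider do, and orders the separator, as Friedman et al. do. Omitting tractable parts from a tree decomposition is the idea behind backdoor treewidth (Ganian, Ramanujan, & Szeider, 2017) and $\mathcal H$-treewidth (Eiben et al., 2021). We search for a decomposition in the manner of Arnborg, Corneil and Proskurowski (1987). The new ingredient is the algorithm for a single piece.

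#### 1.2.2 Cut Problems on Surfaces

The problem on a piece is a cut problem with ordered terminals, similar to those of Chen et al. (2008) and Erbacher et al. (2014). Undirected cut problems with a fixed number of terminals are tractable on a fixed surface (Dahlhaus et al., 1994; Colin de Verdière, 2017). Those algorithms use that the cost of a cut is a sum over its edges. This fails for local scores: a node may be able to lose either one of two parents for free, but not both.

We instead assemble a solution from parts that are allowed to overlap. Related uses of overlap appear for self-overlapping curves (Shor & Van Wyk, 1992), enclosing curves (Biedl et al., 2025), and Steiner networks whose optimum has small treewidth (Feldmann & Marx, 2016).

### 1.3 Organization

Sections 2 and 3 give the definitions. Section 4 proves results (1) and (2), using an algorithm for pieces that is developed in Section 5. Section 6 proves results (3) and (4), and Section 7 concludes. Two technical claims are proved in the appendix.

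## 2. Preliminaries

### 2.1 Graphs and Tree Decompositions

The *skeleton* of a digraph is its underlying simple undirected graph, and a *dag* is an acyclic digraph. A *feedback node set* is a set of nodes whose deletion leaves a dag. For a node set $C$, we write $\partial C$ for the set of nodes outside $C$ that have a neighbor in $C$.

A *tree decomposition* $(T,\chi)$ of a graph assigns a *bag* $\chi(t)$ of nodes to each node $t$ of a tree $T$. Every edge must lie in a bag, and the bags containing any given node must form a non-empty subtree. The *treewidth* $\mathrm{tw}(G)$ is the least possible size of a largest bag, minus one.

A *bramble* is a family of non-empty connected node sets, any two of which intersect or are joined by an edge. Its *order* is the least size of a set meeting all its members.

**Proposition 1** (Seymour & Thomas, 1993). *The maximum order of a bramble in $G$ is $\mathrm{tw}(G)+1$.*

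### 2.2 Graphs on Surfaces

An embedding is *cellular* if every face is a disc. Graphs of Euler genus $0$ are the planar graphs. We use the following standard facts; see Mohar and Thomassen (2001) for background.

- **(S1)** Taking minors does not increase the Euler genus. A simple bipartite graph with $n$ nodes and Euler genus at most $g$ has at most $2(n+g)$ edges.
- **(S2)** Removing $c$ disjoint simple closed curves from a surface of Euler genus $g$ leaves at least $c-g+1$ regions.
- **(S3)** Let $G$ be cellularly embedded with Euler genus $g$. For every spanning tree of $G$, the dual graph has a spanning tree that crosses none of its edges, and exactly $g$ edges belong to neither tree (Eppstein, 2003).
- **(S4)** A graph of Euler genus $g$ and radius $d$ has treewidth $O((g+1)d)$ (Eppstein, 2000; Dujmović, Morin, & Wood, 2017).
- **(S5)** For fixed $g$, one can test in linear time whether a connected graph has Euler genus at most $g$, and if so find a cellular embedding of Euler genus at most $g$ (Mohar, 1999).

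The next construction is folklore.

**Proposition 2.** *Let $G$ be a connected, cellularly embedded graph with at least two nodes, and fix a spanning tree. There is a simple closed curve $\tau$ that passes through all nodes and bounds a disc with the following properties. Every tree edge runs inside the disc. Every other edge starts and ends inside the disc and crosses $\tau$ exactly twice.*

*Proof.* Take a thin neighborhood of the tree. At one corner of each node, push its boundary inwards until it touches the node. □

## 3. Bayesian Network Structure Learning

We use the model of Ordyniak and Szeider. A *local score function* $f$ on a node set $N$ gives a value $f(v,P)\ge0$ for each $v\in N$ and $P\subseteq N\setminus\{v\}$. The score of a dag on $N$ is the sum of the values $f(v,P)$, where $P$ is the parent set of $v$.

> **Exact BNSL**
> *Input:* A set $N$ and the list of all non-zero values of $f$.
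> *Task:* Find a dag on $N$ of maximum score.

We write $\|f\|$ for the input size, and count an addition, subtraction or comparison of scores as one step. The *potential parent sets* of $v$ form the family $\mathcal P_f(v)=\{P:f(v,P)>0\}\cup\{\emptyset\}$, and $\delta_f=\max_v|\mathcal P_f(v)|$. Some optimal dag uses only potential parent sets, because any other set can be replaced by $\emptyset$.

The *directed super-structure* $S_f^\to$ has an arc $(u,v)$ whenever $u$ lies in a set of $\mathcal P_f(v)$. Its skeleton is the *super-structure* $S_f$.

**Definition 1.** Let $D$ be a digraph with skeleton $S$. For a node set $C$, let $S_C$ be the graph on $C\cup\partial C$ formed by the edges of $S$ that have an end in $C$. A non-empty set $C$ is a *$g$-piece* if $S[C]$ is connected, $D[C]$ is acyclic, and $S_C$ has Euler genus at most $g$.

A *$g$-decomposition* of $D$ of width at most $w$ consists of a node set $X$ and a tree decomposition of $S[X]$ with bags of size at most $w+1$, such that for every component $C$ of $S-X$:

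1. $C$ is a $g$-piece, and
2. $\partial C$ is contained in a bag.

We let $\mathrm{tw}_g(D)$ be the least $w\ge0$ such that every strong component of $D$ has a $g$-decomposition of width at most $w$.

Putting all nodes into $X$ shows that $\mathrm{tw}_g(D)\le\mathrm{tw}(S)$. Every dag has $\mathrm{tw}_0=0$.

**Example 1.** *Direct the edges of the $m\times m$ grid rightwards and downwards, and add an arc from the bottom right corner to the top left corner. This digraph is strongly connected and has treewidth at least $m$. Taking $X$ to be the top left corner shows that $\mathrm{tw}_0=0$.*

**Lemma 1** (cf. Friedman et al., 1999, Proposition 5.2). *Exact BNSL reduces in polynomial time to one instance for each strong component $K$ of $S_f^\to$, with directed super-structure $S_f^\to[K]$.*

*Proof.* For $v\in K$ let $f_K(v,P)=\max\{f(v,P'):P'\cap K=P\}$. Restricting a dag to the strong components gives dags whose scores under the functions $f_K$ add up to at least its score under $f$.

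Conversely, given a dag on each $K$ that uses only potential parent sets, replace each parent set $P$ by a maximizing $P'\in\mathcal P_f(v)$. The added arcs are arcs of $S_f^\to$ between different strong components, so they lie on no cycle. □

## 4. A Dynamic Programming Algorithm for Exact BNSL

This section establishes our main result.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds for all fixed $w,g\ge0$. Given a local score function $f$ with $\mathrm{tw}_g(S_f^\to)\le w$, a dag of maximum score can be found in time $O\big(\|f\|^{c^{w+1}(g+1)}\big)$. No decomposition has to be supplied.*

We first note a consequence.

**Corollary 1.** *For fixed $k$ and $g$, Exact BNSL is solvable in polynomial time if every strong component of $S_f^\to$ has Euler genus at most $g$ and a feedback node set of size at most $k$.*

*Proof.* In each strong component, take the feedback node set as $X$ and as the only bag. □

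By Lemma 1 we assume from now on that $S_f^\to$ is strongly connected. A *block* is a non-empty set $C\subseteq N$ such that $S_f[C]$ is connected and $|\partial C|\le w+1$. A block $C$ is a component of $S_f-\partial C$, so there are $O(|N|^{w+2})$ blocks.

By induction on size, we call a block $C$ *good* if

- $C$ is a $g$-piece, or
- $|\partial C|\le w$ and there is a *pivot* $v\in C$ such that all components of $S_f[C\setminus\{v\}]$ are good blocks.

**Lemma 2.** *If $\mathrm{tw}_g(S_f^\to)\le w$, then $N$ is good.*

*Proof.* Take a $g$-decomposition $(X,T,\chi)$ of width at most $w$, and root $T$. For $x\in X$ let $t_x$ be the topmost tree node whose bag contains $x$. Order $X$ by non-decreasing depth of $t_x$.

We show by induction on $|C|$ that a non-empty connected set $C$ is good whenever $\partial C\subseteq X$ and all nodes of $\partial C$ precede all nodes of $C\cap X$. This applies to $C=N$.

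If $C\cap X=\emptyset$, then $C$ is a component of $S_f-X$, hence a $g$-piece with $|\partial C|\le w+1$.

Otherwise let $v$ be the first node of $C\cap X$. On any path of $S_f$, two successive nodes of $X$ share a bag. Hence the bags meeting $C\cap X$ form a subtree, its top is $t_v$, and each $u\in\partial C$ occurs in one of these bags. Since $t_u$ is no deeper than $t_v$, we get $u\in\chi(t_v)$. So $\partial C\cup\{v\}\subseteq\chi(t_v)$ and $|\partial C|\le w$. The induction hypothesis applies to the components of $S_f[C\setminus\{v\}]$, so $v$ is a pivot. □

A *record* on a node set $Z$ is a pair $\rho=(a,\prec)$, where $a(u)\in\mathcal P_f(u)$ for all $u\in Z$ and $\prec$ is a linear order on $Z$.

Let $\rho$ be a record on $\partial C$. A *partial solution* for $(C,\rho)$ consists of sets $P_v\in\mathcal P_f(v)$ for $v\in C$ and an extension of $\prec$ to a linear order on $C\cup\partial C$, such that

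1. every $v\in C$ comes after all nodes of $P_v$, and
2. every $u\in\partial C$ comes after all nodes of $a(u)\cap C$.

Let $\mathrm{opt}(C,\rho)$ be the maximum of $\sum_{v\in C}f(v,P_v)$ over all partial solutions. For $C=N$ and the empty record, this is the optimal score.

**Lemma 3** (pivot). *Let $v$ be a pivot of $C$, and let $C_1,\dots,C_m$ be the components of $S_f[C\setminus\{v\}]$. Then*
$$\mathrm{opt}(C,\rho)=\max_{\rho'}\Big(f(v,a'(v))+\sum_{i=1}^m\mathrm{opt}(C_i,\rho'|_{\partial C_i})\Big).$$
*Here $\rho'=(a',\prec')$ ranges over the extensions of $\rho$ to $\partial C\cup\{v\}$ in which $v$ comes after all nodes of $a'(v)\cap\partial C$ and before every $u\in\partial C$ with $v\in a(u)$.*

*Proof.* Restricting a partial solution gives "$\le$".

For "$\ge$", take $\rho'$ and partial solutions for all $C_i$. Insert the nodes of each $C_i$ into $\prec'$ so as to respect the order on $C_i\cup\partial C_i$. This is possible because the two orders agree on $\partial C_i$. Every required precedence concerns two adjacent nodes. It therefore either involves a node of some $C_i$ and lies within $C_i\cup\partial C_i$, or is one of the conditions on $\rho'$. □

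For the pieces we need the following problem. Informally, the level of a node says between which two attachments it is placed.

> **Level Assignment**
> *Input:* A connected graph $G$ of Euler genus at most $g$ with at least two nodes, and distinct *terminals* $r_1,\dots,r_k$, where $k\ge1$. For each $j$, a set $R_j$ of non-terminal neighbors of $r_j$. For each non-terminal $v$, a list of *options*: sets $P$ of neighbors of $v$ with costs $c(v,P)\ge0$, at least one of cost $0$.
> *Task:* Find levels $\ell:V(G)\to\{0,\dots,k\}$ and an option $P_v$ for each non-terminal $v$, of minimum total cost, such that
> $$\ell(r_j)=j,\qquad \ell(u)<j\ \text{ for }u\in R_j,\qquad \ell(u)\le\ell(v)\ \text{ for }u\in P_v.$$

We say that $v$ *uses* $u$ if $u$ lies in an option of $v$, or if $v=r_j$ and $u\in R_j$. Every instance is required to satisfy

(∗) No two nodes use each other.

**Theorem 2.** *For fixed $k$ and $g$, instances of Level Assignment of size $n$ can be solved in time $n^{2^{O(k)}(g+1)}$.*

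We prove this in Section 5.

**Lemma 4** (piece). *Let $C$ be a $g$-piece with $|\partial C|=k\ge1$. Computing an optimal partial solution for $(C,\rho)$ reduces in polynomial time to Level Assignment on $(S_f)_C$ with $k$ terminals.*

*Proof.* Let $r_1\prec\dots\prec r_k$ be the nodes of $\partial C$, and put $R_j=a(r_j)\cap C$. The options of $v\in C$ are the sets in $\mathcal P_f(v)$ that contain no $r_j$ with $v\in R_j$. The empty set is among them, and no partial solution uses an excluded set. The cost of an option is the largest score of an option of $v$ minus its own score. Condition (∗) holds by this exclusion and because $S_f^\to[C]$ is acyclic.

Given a partial solution, let $\ell(v)$ be the number of terminals that precede or equal $v$. This satisfies the level constraints.

Conversely, given levels and options, sort the nodes by level. Within level $j$, put $r_j$ first (if $j\ge1$), followed by the other nodes in a topological order of $S_f^\to[C]$. This gives a partial solution. In both directions, score and cost add up to the same constant. □

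*Proof of Theorem 1.* Enumerate the blocks by increasing size, and determine the good ones using (S5). Each block has at most $(w+1)!\,\delta_f^{w+1}$ records. For each good block and each record, compute an optimal partial solution, by Lemma 4 and Theorem 2 if the block is a piece, and by Lemma 3 otherwise. (A piece without neighbors is all of $N$, and is then a single node.) By Lemma 2 this solves the block $N$. Since $k\le w+1$ in every call, the time bound follows. □

We remark that the large exponent comes only from the pieces. If a decomposition is given, the proof of Lemma 2 identifies at most $|N|$ blocks that suffice. The time is then $\delta_f^{w+1}\|f\|^{O(1)}$ plus the calls to Theorem 2, and the exponent of a call depends only on $g$ and the number of attachments of that piece.

## 5. An Algorithm for Level Assignment

We describe a solution by its nested sets $\{v:\ell(v)\le i\}$ and build these sets from *tiles*. That the tiles fit together is expressed by linear equations. Every non-negative integer solution of the equations yields a level assignment, even if its tiles overlap (Lemma 5). After a change of coordinates, the tiles of some optimal solution can be added up so that all partial sums are sparse (Lemma 8). A dynamic program over sparse vectors then finds the optimum.

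### 5.1 Preparing the Graph

Embed $G$ by (S5). From now on $g$ denotes the Euler genus of this embedding. Take the curve $\tau$ of Proposition 2 and subdivide the edges at their crossings with $\tau$.

To subdivide an edge, name its ends $u,v$ so that $u$ does not use $v$. Give the new node $s$ the single option $\{u\}$, of cost $0$. Replace $u$ by $s$ in the options of $v$, or in $R_j$ if $v=r_j$. This preserves (∗). It also preserves the optimum: a solution extends by $\ell(s)=\ell(u)$, and every new solution has $\ell(u)\le\ell(s)$.

Next add all but one of the segments of $\tau$ as new edges. They form a Hamiltonian path $\Pi$. Finally add diagonals, allowing loops and parallel edges, until every face has length at most $3$. These edges do not change the options or the sets $R_j$. We call the resulting graph $G=(V,E)$.

Each edge has two ends, called *darts*, which are *opposite* to each other. A dart *leads to* the node at which its opposite dart lies. We list the darts at $v$ in cyclic order as $d_{v,1},\dots,d_{v,\deg v}$. Two darts are *close* if their edges are incident with a common face.

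### 5.2 Tilings

The numbers $0,\dots,k-1$ are called *sheets*. We use integer vectors with a coordinate $(i,e)$ for each sheet $i$ and edge $e$. There are additional *link* coordinates, whose unit vectors we write in square brackets.

Orient the edges arbitrarily. For a dart $d$ of $e$, let $\langle d\rangle_i$ be the unit vector of $(i,e)$ if $d$ is the tail end, and its negative if $d$ is the head end.

A *state* is a tuple $\sigma=(v,P,\lambda,\eta)$ with $0\le\lambda<\eta\le k$, where either $v$ is a non-terminal and $P$ is one of its options, or $v=r_\lambda$ and $P=\emptyset$. In the second case we put $c(v,\emptyset)=0$. There are three kinds of tiles.

1. An *interval tile* $(i,I)$ consists of a sheet $i$ and a subpath $I$ of $\Pi$ containing no $r_j$ with $j>i$. Its vector is $\sum_{v\in I}\sum_p\langle d_{v,p}\rangle_i$.

2. A *ring tile* $(\sigma,p,\mu)$ consists of a state $\sigma=(v,P,\lambda,\eta)$, an index $1\le p\le\deg v$, and an integer $\mu$ with $\lambda\le\mu\le\eta$. We require $\mu=\lambda$ if $d_{v,p}$ leads to a node of $P$. With indices modulo $\deg v$, its vector is
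$$[\sigma,p]-[\sigma,p+1]+\sum_{\mu\le i<\eta}\langle d_{v,p}\rangle_i.$$

3. A *root tile* $(j,p)$, where $1\le p\le\deg r_j$, has the vector $[j,p-1]-[j,p]$, to which we add $\langle d_{r_j,p}\rangle_{j-1}$ if this dart leads to a node of $R_j$.

A ring tile with $p=1$ costs $c(v,P)$, and all other tiles cost $0$. Ring tiles and root tiles *sit on* the darts $d_{v,p}$ and $d_{r_j,p}$, respectively. A tile *offers* a dart $d$ in sheet $i$ if $\langle d\rangle_i$ is a term in the definition of its vector. The numbers of tiles and coordinates are polynomial in $n$.

A *tiling* is a finite multiset of tiles whose vectors sum to
$$\mathbf b=\sum_{j=1}^k\big([j,0]-[j,\deg r_j]\big).$$

**Lemma 5.** *From a tiling one can compute in polynomial time a solution of at most the same cost.*

*Proof.* The link coordinates force each root tile to occur exactly once. They also imply that if a state $\sigma$ occurs in a tile, then some tile $(\sigma,p,\cdot)$ occurs for every $p$. The coordinates $(i,e)$ imply that if a dart is offered in sheet $i$, then so is its opposite.

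Call $v$ *present* in sheet $i$ if the tiling has a tile $(i,I)$ with $v\in I$, or a state $(v,P,\lambda,\eta)$ with $\lambda\le i<\eta$. For a non-terminal $v$, let $\ell(v)$ be the first sheet in which $v$ is present, or $k$ if there is none. Put $\ell(r_j)=j$, and note that $r_j$ is present in no sheet below $j$. Hence:

(†) If a dart at $u$ is offered in sheet $i$ by a tile other than a root tile, then $\ell(u)\le i$.

Let $u\in R_j$. A dart from $r_j$ to $u$ is offered in sheet $j-1$, so its opposite is offered as well. As $u$ is not a terminal, (†) gives $\ell(u)<j$.

Now let $v$ be a non-terminal and $i=\ell(v)$. If $i=k$, choose an option of cost $0$; its constraints hold trivially. If $v$ lies in an interval tile of sheet $i$, also choose an option of cost $0$. Otherwise a state $(v,P,\lambda,\eta)$ with $\lambda\le i<\eta$ occurs, and $\lambda=i$ by minimality of $i$. Choose $P_v=P$ for one such state. Its cost is paid by a ring tile of that state with $p=1$.

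In the last two cases, each dart from $v$ to a node $u\in P_v$ is offered in sheet $i$, and so is its opposite. The opposite dart is not offered by a root tile, since then $u$ and $v$ would use each other. So $\ell(u)\le i$ by (†). □

### 5.3 The Canonical Tiling

Suppose that the instance has a solution. Among the optimal ones, fix one that minimizes $\sum_v\ell(v)$, and put $P_{r_j}=\emptyset$. Let $L_j$ be the set of nodes of level $j$.

For $j\ge1$, *the graph $G[L_j]$ is connected.* Indeed, suppose that a component misses $r_j$. Each chosen parent of a node of this component lies in the component or has level less than $j$. So we could lower the whole component to level $j-1$ without violating a constraint.

Let $h(v)$ be the largest level among $v$ and its neighbors, and let $F_i=\{v:h(v)\le i\}$. For an edge $e$, let $\mu(e)=j-1$ if $e$ joins $r_j$ to a node of $R_j$. Otherwise let $\mu(e)$ be the larger of the levels of its ends. The *canonical tiling* consists of

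- all root tiles;
- the tile $(i,I)$ for each sheet $i$ and each maximal subpath $I$ of $\Pi$ within $F_i$;
- for each $v$ with $\ell(v)<h(v)$ and each dart $d_{v,p}$, with edge $e$, the ring tile
$$\big((v,P_v,\ell(v),h(v)),\ p,\ \max\{\ell(v),\mu(e)\}\big).$$

These ring tiles are valid, because $\mu(e)\le h(v)$, and $\mu(e)\le\ell(v)$ if the dart leads to $P_v$.

**Lemma 6.** *The canonical tiling is a tiling whose cost is at most the optimum. It offers each dart at most once per sheet.*

*Proof.* Consider a dart at $v$ with edge $e$. Interval tiles offer it in the sheets $i\ge h(v)$. A ring tile offers it in the sheets with $\max\{\ell(v),\mu(e)\}\le i<h(v)$. We have $\mu(e)<\ell(v)$ exactly when $v=r_j$ and the dart leads to $R_j$, and then a root tile offers it in sheet $\mu(e)=j-1$.

So both darts of $e$ are offered once in each sheet $i\ge\mu(e)$, and in no other sheet. Their terms cancel. The link terms sum to $\mathbf b$, and each cost $c(v,P_v)$ is paid at most once. □

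We next describe how these tiles interact. For a sheet $i$, let $\mathcal T_i$ consist of the root tiles of $r_{i+1}$ and the canonical ring tiles at the nodes $v$ with $\ell(v)\le i<h(v)$. Distinct tiles of $\mathcal T_i$ sit on distinct darts, and every ring or root tile of the canonical tiling that offers a dart in sheet $i$ belongs to $\mathcal T_i$.

Let $(i,I)$ be a canonical interval tile. An edge of $\Pi$ leaving $I$ ends at a node $u$ with $\ell(u)\le i<h(u)$. So its dart at $u$ carries a ring tile of $\mathcal T_i$, which we call a *flank* of $(i,I)$.

Let $Q_i$ be the graph on $\mathcal T_i$ in which two tiles are adjacent if

- they sit on close darts, or
- they are the two flanks of a canonical interval tile of sheet $i$. We call such an edge a *chord*.

Put $U_j=\bigcup_{j\le i<k}Q_i$, so that $U_k$ is empty. These graphs need not embed in the surface, since chords of one sheet may cross parts of another.

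**Lemma 7.** $\mathrm{tw}(U_0)\le2^{O(k)}(g+1)$.

*Proof.* Fix $1\le j\le k$ and let $\beta=\mathrm{tw}(U_j)+1$, which is $0$ if $U_j$ is empty. It suffices to show that $\mathrm{tw}(U_{j-1})+1=O(\beta+k+g)$, with an absolute constant.

Call the nodes of $U_{j-1}$ that are not in $U_j$ the *new* tiles. We use two claims, which are proved in the appendix.

**Claim 1.** *The new tiles induce a subgraph of $U_{j-1}$ of treewidth $O(g+1)$.*

**Claim 2.** *Let $A,Z,B$ partition $V(U_j)$, where $|Z|\le\beta$ and $U_j$ has no edge between $A$ and $B$. Then some set $Z'\supseteq Z$ of size $O(\beta+k+g)$ meets every path from $A$ to $B$ in $U_{j-1}$.*

Take a tree decomposition $(T,\chi)$ of $U_j$ with bags of size at most $\beta$, where $T$ has maximum degree at most $3$. For an edge $e$ of $T$, the intersection of its two bags separates the remaining tiles on its two sides. Let $Z_e$ be the set that Claim 2 provides for this separation.

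Consider a bramble of $U_{j-1}$. The union of the members avoiding $Z_e$ is connected or empty, so it misses all bags on one side of $e$. Direct $e$ away from that side, and let $t$ be a sink of the resulting orientation of $T$.

A member that avoids $\chi(t)$ and the at most three sets $Z_e$ with $e$ incident to $t$ misses every bag. It therefore consists of new tiles. By Claim 1 and Proposition 1, some $O(g+1)$ tiles meet all such members. So the bramble has order $O(\beta+k+g)$, and Proposition 1 completes the proof. □

### 5.4 Sparse Partial Sums

An interval tile can have many non-zero entries. We remove them by a change of coordinates. Apply (S3) to $\Pi$, and let $Y$ be the set of the $g$ edges in neither tree. We define a linear map $\Phi$. The vector $\Phi(x)$ consists of

- the link entries of $x$;
- the entries $(i,e)$ of $x$ with $e\in E(\Pi)\cup Y$;
- for each sheet $i$ and face $\varphi$, an entry $(i,\varphi)$. This is the sum of the entries $(i,e)$ of $x$ along a fixed boundary walk of $\varphi$, with a minus sign where the walk runs against the orientation of $e$.

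*The map $\Phi$ is injective.* If $\Phi(x)=0$, then in each sheet the edges with non-zero entries form a forest in the dual spanning tree. A leaf of this forest would be a face with non-zero sum. So the forest has no edges, and $x=0$.

The entry of an interval tile $(i,I)$ at an edge from $u$ to $v$ in sheet $i$ is $\mathbf 1_I(u)-\mathbf 1_I(v)$. These entries telescope along closed walks. Hence the image of the tile under $\Phi$ is non-zero only at edges of $Y$ and at the at most two edges of $\Pi$ leaving $I$.

Call a coordinate of the image *ordinary* unless it belongs to an edge of $Y$ or is non-zero in $\Phi(\mathbf b)$. All but $k(g+2)$ coordinates are ordinary, and the image of any tile has at most $3k+2$ non-zero ordinary entries.

A *summation tree* of a tiling is a rooted binary tree whose leaves are its tiles. The *value* of a tree node is the image under $\Phi$ of the sum of the tiles below it.

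**Lemma 8.** *For an explicit bound $\omega=2^{O(k)}(g+1)$, the canonical tiling has a summation tree in which every value has at most $\omega$ non-zero entries, all in $\{-3,\dots,3\}$.*

*Proof.* By Lemma 6, a sum over a subset of the canonical tiling has edge entries in $\{-1,0,1\}$. The same holds for its link entries. Faces have length at most $3$, which gives the range of the entries.

Extend $U_0$ to a graph $U$ by adding each canonical interval tile and joining it to its flanks. The flanks of a tile form a clique of size at most $2$, so $\mathrm{tw}(U)\le\max\{\mathrm{tw}(U_0),2\}$.

Two tiles whose images are non-zero in the same ordinary coordinate are adjacent in $U$:

- For a link coordinate, they sit on consecutive darts at one node and lie in a common $\mathcal T_i$.
- For a coordinate $(i,\varphi)$, they lie in $\mathcal T_i$ and sit on close darts.
- For a coordinate $(i,e)$ with $e\in E(\Pi)$, they offer the two darts of $e$. Either both lie in $\mathcal T_i$, or one is an interval tile and the other is its flank.

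Root an optimal tree decomposition $(T,\chi)$ of $U$, and assign each tile to the topmost tree node whose bag contains it. Working upwards, at each $t$ add up, one at a time, the totals of its children and the tiles assigned to $t$. Omitting empty sums, this defines a summation tree.

Let $A$ be the set of tiles in a partial sum formed at $t$, and let $xy$ be an edge of $U$ with $x\in A$ and $y\notin A$. If $x$ is assigned to $t$, then $x\in\chi(t)$. Otherwise $x$ occurs only in the subtree of one child. Then $y$ occurs in that subtree but is assigned outside it, so $y\in\chi(t)$.

The total sum vanishes on ordinary coordinates. So if the value of $A$ is non-zero in such a coordinate, a tile in $A$ and a tile outside $A$ are both non-zero there, and one of them lies in $\chi(t)$. Every value thus has at most $k(g+2)+(3k+2)(\mathrm{tw}(U)+1)$ non-zero entries. Now apply Lemma 7. □

*Proof of Theorem 2.* Let $\mathcal S$ be the set of vectors, in the coordinates of the image of $\Phi$, that have at most $\omega$ non-zero entries, all in $\{-3,\dots,3\}$. Then $|\mathcal S|\le n^{O(\omega)}$. Put $m_0=k|V|+4|E|$, which bounds the number of tiles in the canonical tiling.

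For $x\in\mathcal S$, let $\gamma(x,1)$ be the least cost of a tile with image $x$, or $\infty$ if there is none. For $2\le m\le m_0$ compute
$$\gamma(x,m)=\min\{\gamma(x',m')+\gamma(x-x',m-m'):\ x',\,x-x'\in\mathcal S,\ 1\le m'<m\}.$$
This takes time $n^{O(\omega)}$.

As $\Phi$ is injective, each finite value $\gamma(\Phi(\mathbf b),m)$ is the cost of a tiling. We recover this tiling by backtracking, and Lemma 5 turns it into a solution of at most that cost. If a solution exists, then by Lemmas 6 and 8 one of these values is at most the optimum. So the least value yields an optimal solution, and if all values are infinite there is no solution. □

## 6. Hardness Results for Exact BNSL

We show that both conditions on a piece are needed even when $X$ is a single node. We reduce from Vertex Cover on connected planar graphs, which is NP-hard (Garey, Johnson, & Stockmeyer, 1976).

For a graph $G=(V,E)$ and a cover size $q\le|V|$, both constructions use
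$$N=V\cup E\cup\{r\},\qquad \alpha=|V|+1,\qquad s=(|E|+1)\alpha+|V|-q.$$
Nodes of $V$ will score $0$ or $1$, and all other nodes $0$ or $\alpha$. So a dag has score at least $s$ if and only if all nodes of $E\cup\{r\}$ score $\alpha$ and at most $q$ nodes of $V$ score $0$. Scores that are not listed are $0$.

**Theorem 3.** *Exact BNSL is NP-hard even if there is a node $r$ such that $S_f^\to-r$ is acyclic and planar.*

*Proof.* Put $f(x,\{r\})=1$ for $x\in V$, put $f(e,\{x\})=\alpha$ for each end $x$ of each $e\in E$, and put $f(r,E)=\alpha$. Then $S_f^\to-r$ is an acyclic orientation of a subdivision of $G$.

In a dag of score at least $s$, the end chosen by an edge is an ancestor of $r$, so it scores $0$. The nodes of score $0$ therefore form a vertex cover of size at most $q$. Conversely, given such a cover, the order "cover, $E$, $r$, remaining nodes" admits a dag of score at least $s$. □

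**Theorem 4.** *Exact BNSL is NP-hard even if $S_f$ is planar and there is a node $r$ such that every strong component of $S_f^\to-r$ has at most three nodes.*

*Proof.* Embed the given graph in the sphere, apply Proposition 2, and subdivide the edges at their crossings with $\tau$. Subdividing an edge twice raises the minimum size of a vertex cover by exactly one. So we may work with the resulting graph $G=(V,E)$.

Call the edges inside the disc *lower* and the others *upper*. The upper edges form a matching. Place $r$ at a free point of $\tau$. Regarding $r$ as the point at infinity, we draw $\tau$ as a line and the edges as non-crossing semicircles below and above it.

For an edge $e$, let $\pi(e)$ be the innermost other edge on the same side that encloses $e$, or $r$ if there is none. For $x\in V$, let $\pi(x)$ be the upper edge incident with $x$, if it exists. Otherwise let $\pi(x)$ be the innermost upper edge passing over $x$, or $r$ if there is none. Let $\Lambda(z)$ be the set of lower edges $e$ with $\pi(e)=z$. We put

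- $f(x,\{\pi(x)\})=1$ for $x\in V$;
- $f(e,\{\pi(e),x\})=\alpha$ for each end $x$ of an upper edge $e$;
- $f(e,\Lambda(e)\cup\{x\})=\alpha$ for each end $x$ of a lower edge $e$;
- $f(r,\Lambda(r))=\alpha$.

To see that $S_f$ is planar, place each $e\in E$ at the midpoint of its semicircle. The line and the semicircles divide the sphere into regions. In each region, the remaining edges of $S_f$ form a star centered at the enclosing edge or at $r$.

In $S_f^\to-r$, a lower edge has an outgoing arc only to the lower edge enclosing it. A node of $V$ on no upper edge has outgoing arcs only to lower edges. None of these nodes lies on a cycle. The other nodes form disjoint triples, each consisting of an upper edge and its ends, and arcs between triples go from enclosing to enclosed edges. So each non-trivial strong component lies in a triple.

Suppose that a dag has score at least $s$. Then all lower edges are ancestors of $r$. All upper edges, and hence all nodes of score $1$, are descendants of $r$. So the end chosen by a lower edge scores $0$. The end $x$ chosen by an upper edge $e$ also scores $0$, since $\pi(x)=e$. This gives a vertex cover of size at most $q$.

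Conversely, given such a cover, order the nodes as follows: the cover, the lower edges from the inside out, $r$, the upper edges from the outside in, and the remaining nodes. This order admits a dag of score at least $s$. □

## 7. Conclusion

Polynomial-time tractability of Exact BNSL extends from bounded treewidth to super-structures that contain arbitrarily large acyclic pieces of bounded genus. On planar super-structures the resulting boundary is sharp in terms of cycle rank. Corollary 1 covers cycle rank $1$, where every strong component has a single feedback node, while the instances of Theorem 4 have cycle rank at most $2$.

Two questions remain open. The first is whether the exponent in Theorem 1 can be made polynomial in $w$; our bound loses a constant factor per level in Lemma 7. The second is whether bounded genus can be replaced by the exclusion of a fixed apex graph as a minor, where an apex graph is one that becomes planar after deleting a node. By Theorem 3, Corollary 1 extends to no minor-closed class that contains all apex graphs, unless P = NP.

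## Appendix A

We keep the notation of Lemma 7 and first set up the graphs used for both claims.

**Old and new tiles.** Let
$$V_{\rm old}=\{v:\ell(v)<j<h(v)\},\qquad V_{\rm new}=\{v:\ell(v)<j=h(v)\}.$$
The new tiles are the ring tiles at $V_{\rm new}$ and the root tiles of $r_j$. We call their darts *new* as well. The other tiles of $\mathcal T_{j-1}$ are the ring tiles at $V_{\rm old}$. We call them *old*; they also lie in $\mathcal T_j$.

Every edge of $Q_{j-1}$ between old tiles is an edge of $Q_j$. For close darts this is immediate. For a chord, the interval lies in $F_{j-1}\subseteq F_j$, and both of its neighbors on $\Pi$ have $h>j$, so it is also maximal in $F_j$. Thus *$U_j$ is an induced subgraph of $U_{j-1}$.*

Let $K$ be the component of $G[\{v:\ell(v)\le j\}]$ that contains the connected set $L_j$. Every node of $V_{\rm new}$ has a neighbor in $L_j$, so $V_{\rm new}\subseteq K$.

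*An old tile adjacent to a new tile sits at a node of $K$.* Indeed, if their darts are close, their nodes are equal or adjacent, because faces have length at most $3$. If they are joined by a chord, their nodes are connected through an interval of nodes of level less than $j$.

**The host graph.** Let $\hat G$ have as its nodes the nodes, darts and faces of $G$. Join each dart to its node, to its opposite dart, to the darts next to it in the cyclic order, and to the faces incident with its edge. This graph embeds in the same surface: place the darts on their edges, connect consecutive darts across the corners of the faces, and draw a star inside each face. Adjacent darts are close, and darts and faces have degree at most $6$.

**The graph $W$.** A *cut edge* is an edge of $G$ with exactly one end in $K$. Its dart in $K$ is *inner* and its other dart is *outer*. The outer end has level greater than $j$, so the inner dart carries a ring tile of $\mathcal T_j$.

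Let $W$ be the subgraph of $\hat G$ induced by the darts at $V_{\rm old}\cap K$, the outer darts, and the faces incident with cut edges. For $j=k$ it is empty.

*The graph $W$ has at most $k+g$ components.* Each boundary walk of a face uses cut edges zero or two times. So the duals of the cut edges form disjoint simple closed curves, say $c$ of them.

Every component of $G-K$ has a node of some level $j'>j$, and hence contains all of $L_{j'}$. Deleting the cut edges from $G$ therefore leaves at most $1+(k-j)\le k$ components. Each region left by the curves contains one of these components, so $c\le k+g$ by (S2).

The faces and outer darts along one curve form a connected set in $W$. The darts at a node of $V_{\rm old}\cap K$ form a connected set, and one of them is opposite to an outer dart. So $W$ has at most $c$ components.

**The graphs $J$ and $J^+$.** Take the subgraph of $\hat G$ induced by $V(W)$, the new darts, and the faces adjacent to new darts. For each chord of $Q_{j-1}$ with a new end, add an edge between the darts of its two ends. Call the result $J$. Both darts of such a chord are nodes of $J$, as shown above. Note that $W$ is an induced subgraph of $J$.

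Obtain $J^+$ from $J$ by adding, with the adjacencies inherited from $\hat G$,

- the node $r_j$ and the nodes of $V_{\rm new}$, and
- for each component of $G[L_j]-r_j$, one node obtained by contracting its nodes and all their darts.

*The graph $J^+$ is a minor of $\hat G$.* The contracted sets are connected and contain no node of $J$. Each chord can be routed along $\Pi$ through the nodes and darts of its interval. These intervals are disjoint and lie in $F_{j-1}$, whose nodes and darts are not otherwise used. So $J^+$ has Euler genus at most $g$.

Finally we bound the distances from $r_j$ in $J^+-V(W)$. The darts at $r_j$ are at distance $1$. The contracted nodes are at distance at most $2$, since $G[L_j]$ is connected. A node $v\in V_{\rm new}$ has a dart leading to $L_j$, at distance at most $3$. So $v$ is at distance at most $4$, and its darts are at distance at most $5$. Every face in $J^+-V(W)$ is adjacent to a new dart. Hence:

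(‡) In $J^+-V(W)$, every new dart is within distance $5$ of $r_j$, and every node is within distance $6$.

*Proof of Claim 1 (Lemma 7).* Consider the subgraph of $J^+$ induced by the nodes outside $W$ and all faces adjacent to new darts. It has radius at most $6$ by (‡), so by (S4) it has a tree decomposition of width $O(g+1)$.

In every bag, replace each face by the at most six new darts adjacent to it, and delete everything other than new darts. The bags containing a given dart still form a subtree. Two new darts that are close, or joined by a chord, share a bag. Identifying the new darts with the new tiles gives the required decomposition. □

*Proof of Claim 2 (Lemma 7).* Define $\psi:V(W)\to V(U_j)$ as follows.

- A dart at $V_{\rm old}\cap K$ maps to the ring tile on it.
- An outer dart maps to the ring tile on its opposite dart.
- A face maps to the ring tile on the inner dart of one of its cut edges.

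Each tile has at most four preimages. Adjacent nodes of $W$ map to tiles on close darts, and these tiles are equal or adjacent in $Q_j$.

Let $W_A,W_Z,W_B$ be the preimages of $A,Z,B$. Then $|W_Z|\le4\beta$, and $J$ has no edge between $W_A$ and $W_B$. As $W$ has maximum degree at most $6$, the number $s$ of components of $W-W_Z$ satisfies $s\le k+g+20\beta$.

Suppose that $J-W_Z$ has $m\ge1$ disjoint paths from $W_A$ to $W_B$. We may assume that their interiors avoid $W$, and these interiors are non-empty. In $J^+$, contract each interior to one *marked* node.

Take a breadth-first tree from $r_j$ that avoids $W$, and keep only its paths to marked nodes. By (‡) it reaches all marked nodes and has depth at most $6$. So it has $m'\ge m/6$ leaves, all marked. Contract the rest of this tree to one node, and contract each component of $W-W_Z$.

Every leaf is now adjacent to the contracted tree and to two different contracted components. So $J^+$ has a simple bipartite minor with $3m'$ edges and at most $m'+s+1$ nodes. By (S1),
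$$3m'\le2(m'+s+1+g),\qquad\text{and hence}\qquad m\le12(s+g+1).$$

By Menger's theorem, after adding $W_Z$, we obtain a set $Z_J$ of size $O(\beta+k+g)$ that meets every path from $W_A$ to $W_B$ in $J$. Let $Z'$ consist of $Z$ and all tiles of $\mathcal T_{j-1}$ whose dart lies in $Z_J$ or is adjacent to a face in $Z_J$. Then $|Z'|\le\beta+6|Z_J|=O(\beta+k+g)$.

Suppose that $U_{j-1}-Z'$ has a path from $A$ to $B$, and take a shortest one. Its interior consists of new tiles, and it is non-empty because $U_j$ is an induced subgraph of $U_{j-1}$. So every edge of the path lies in $Q_{j-1}$ and has a new end. The two ends of the path are old tiles at nodes of $K$, so their darts lie in $W_A$ and $W_B$.

Replace each tile by its dart, and insert a common face into each edge that is not a chord. This gives a walk from $W_A$ to $W_B$ in $J$. The walk meets $Z_J$, so the path meets $Z'$, a contradiction. □
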